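# Polynomial Regret for Bandit Portfolio Selection with a Doubled Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In online portfolio selection with *bandit feedback*, a learner sees price relatives only for the assets it selects. When the learner and its benchmark are both limited to $k$ of $d$ assets, the regret is known to stay linear for about $d^k$ rounds. We allow the learner $K\ge k$ assets and determine when this exponential dependence on $k$ disappears. For $K=2k$, we give an algorithm with regret $\mathrm{poly}(d)\log T$ on every bounded market, where the degree of the polynomial depends only on the range of the price relatives. If this range is narrow, or if $K$ is a large enough constant multiple of $k$, the minimax regret is $O(kd^2\log^2(dT))$, and the factor $d^2$ is necessary. We also prove that the threshold $2k$ is sharp. Below it, the number of rounds needed to learn is $d^{\Theta(2k-K)}$ for fixed $k$. A bound of the form $\mathrm{poly}(d)\,T^{1-\delta}$ is therefore achievable if and only if $2k-K$ is bounded above.

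## 1 Introduction

Universal portfolio algorithms [6, 11] compete with the best constant portfolio without any statistical model of the market. They hold every asset and observe every price. Motivated by advertising and R&D, where neither is possible, Ito et al. [13] studied a learner that selects $k$ of $d$ assets and observes only those. They proved that, for fixed $k$, the minimax regret is $\min\{T,\sqrt{Td^k}\}$ up to a logarithmic factor. In effect, every combination has to be tried separately, which is hopeless even for moderate $k$. It is natural to ask whether this barrier survives when the learner may hold more assets than its benchmark.

We study this question in the following model. A *portfolio* is a vector $x\in\mathbb R^d_{\ge0}$ with $\sum_ix_i\le1$, and the remaining wealth is kept in cash. Let $\mathcal X$ be the set of portfolios with at most $k\le d$ nonzero entries. Before play, an adversary fixes $r_1,\dots,r_T\in[C_1,C_2]^d$, where $-1<C_1<0<C_2$ and $T\ge2$. In round $t$, the learner chooses a set $S_t\subseteq[d]$ with $|S_t|\le K$ and a portfolio $x_t$ supported in $S_t$. It then observes $r_{ti}$ for $i\in S_t$. The *regret* is

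$$R_T=\max_{x\in\mathcal X}\sum_{t=1}^T\log(1+r_t^\top x)-\sum_{t=1}^T\log(1+r_t^\top x_t).$$

We write $R_T^*$ for the smallest worst-case expected regret of a randomized learner. The case $K=k$ is the bandit-feedback setting of [13].

Table 1 lists the results. There, $m$ is a constant that depends only on $\kappa=(1+C_2)/(1+C_1)$. We can take $m=2$ when $\kappa^2<4/3$, for example when prices move by at most 7% per round. In the last row, we can also take $m=2$ whenever $K\ge\lceil2\kappa^2\rceil k$.

Table 1: Regret bounds under bandit feedback. Lower bounds are for $d$ large in terms of $K$, and subscripts mark further parameters on which the constants depend.

| Learner's budget | Upper bound | Lower bound |
|---|---|---|
| $K=k$ (from [13]) | $O\big(\sqrt{Tk\binom dk\log T}\big)$ | $\Omega_k\big(\min\{T,\sqrt{Td^k}\}\big)$ |
| $K=2k-s$, $\ 1\le s\le k$ | $O\big(\sqrt{Tk\,d^{s+m}}\,\log(dT)\big)$ | $\Omega_k\big(\min\{T,d^{ks/(k+s-1)}\}+\sqrt T\big)$ |
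| $K\ge2k$ | $O(d^{3m}\log T)$ and $O(kd^m\log^2(dT))$ | $\Omega_K(\min\{T,d^2\})$ for $k\ge2$ |

The main results are the following.

- **Doubling removes the barrier.** With $2k$ assets, the regret is polynomial in $d$, uniformly in $k$, and logarithmic in $T$ (Theorems 2 and 3).
- **No smaller factor does.** With $2k-s$ assets, the regret stays linear for $d^{ks/(k+s-1)}$ rounds, and becomes sublinear after about $d^{s+m}$ rounds (Theorems 4 and 6). The lower exponent is always at least $s/2$. It is at least $s-1$ when $s\le\sqrt k$, so near the threshold each missing asset costs a factor of $d$.

For the upper bounds, we replace the logarithm by a polynomial of constant degree, which gives a linear bandit problem in $O(d^m)$ dimensions. Such a replacement would normally cost a constant per round. We arrange for its cost to be a small multiple of the variance among the returns of the learner's candidate portfolios. Splitting the wealth between two random candidates earns a larger multiple of the same variance. This gain pays for both the approximation error and the estimation error.

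For the lower bound, we need a market in which almost $2k$ assets bring almost no benefit from diversification. We construct one from a random linear code. Each codeword is a perfectly hedged portfolio of $k$ assets, and every other perfect hedge needs more than $K$ assets.

Our upper bounds concern regret only, and we do not claim polynomial running time. Between $K=k$ and $K=2k$, the two exponents differ by up to a factor of two and an additive constant.

## 2 Related work

The closest work is that of Ito et al. [13], and we use three of its devices. These are a quadratic upper bound on the logarithm, which goes back to Hazan et al. [11], a hidden parity, and random returns that penalize violated linear equations. In [13], the last device serves to prove computational hardness. Their statistical lower bound uses nearly independent assets, on which a learner with additional assets profits by diversifying, so it does not extend to our setting.

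Exponential lower bounds also appear for other nonlinear rewards. Simchowitz et al. [18] prove one for the maximum of $k$ dependent arms. Chen et al. [5] consider a known function of the sum of $k$ arms, with $k$ fixed and only the reward observed. They show that the regret is about $\sqrt{Td^m}$ for a polynomial of degree $m<k$, and about $\sqrt{Td^k}$ for any other smooth function. In both works, the learner and the benchmark choose sets of the same size.

Giving the learner extra coordinates is standard in online sparse linear regression [8, 4]. The squared loss has degree two, so polynomial regret needs only two extra features [8]. The exponential barrier studied here does not arise there.

Convex combinations of two predictors are known to suffice for fast rates in aggregation [2, 9]. Saad and Blanchard [17] obtain regret independent of $T$ under limited advice by playing the midpoint of two sampled experts. The idea of cancelling an estimator's variance against the gain of a midpoint is theirs. With a bounded number of observations per round, their regret grows at least linearly with the number of experts, which here is exponential in $k$. Our contribution is that the same gain also removes this dependence.

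Our algorithms build on the barrier method for linear bandits [1] and on information-theoretic regret analysis [16, 3]. The linear equations in our lower bound are the consistency constraints of linear-programming decoding [7].

## 3 Upper bounds

### 3.1 Notation and a polynomial surrogate

Put $a=1+C_1$ and $b=1+C_2$, so that $\kappa=b/a$. Write $u_t(x)=1+r_t^\top x\in[a,b]$.

We call a pair of integers $n,m\ge2$ *valid* if there are constants $c_0,M>0$ and a function $U(u,v)$ on $[a,b]^2$ with the following properties. First, $U$ is a polynomial of degree at most $m$ in $u$, and

$$\log u\le\log v+U(u,v),\qquad |U(u,v)|\le M|u-v|. \tag{1}$$

Second, for all i.i.d. random variables $u_0,\dots,u_n\in[a,b]$, with $\bar u_j=(u_1+\dots+u_j)/j$,

$$\mathbf E\big[\log\bar u_{n-1}+U(u_0,\bar u_{n-1})\big]\le\mathbf E[\log\bar u_n]-c_0\operatorname{Var}(u_0). \tag{2}$$

Thus the surrogate overestimates every reward, but an average of $n$ samples still beats it.

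**Lemma 1.** *(a) The pair $(n,m)=(2,m)$ is valid for some $m=O(\sqrt\kappa\log(2\kappa))$. (b) The pair $(n,2)$ is valid whenever $\kappa^2<n^2/(2n-1)$.*

The proof is in Appendix A. From now on, $O(\cdot)$ and the letter $C$ hide constants that depend only on $C_1$, $C_2$ and the valid pair.

### 3.2 Algorithm for a doubled budget

Let $\phi(x)\in\mathbb R^D$ list the monomials of degree $1,\dots,m$ that involve at most $k$ distinct variables, so $D=O(d^m)$. On $\mathcal X$, every polynomial of degree at most $m$ is an affine function of $\phi$. Restricting to each support shows that no nonzero affine function of $\phi$ vanishes on $\mathcal X$. Hence $\mathcal P=\operatorname{conv}\phi(\mathcal X)$ is a convex body. Let $F$ be a self-concordant barrier for $\mathcal P$ with parameter $\vartheta=O(D)$, which exists for every convex body [15].

---

**Algorithm 1** Splitting the wealth among $n$ sparse portfolios.

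**Input:** A valid pair $(n,m)$ with its function $U$, and a parameter $\eta>0$.

For $t=1,\dots,T$:

1. Set $w_t=\arg\max_w\{\eta\sum_{\tau<t}\hat\theta_\tau^\top w-F(w)\}$ and $H_t=\nabla^2F(w_t)$.
2. Independently for $j=0,\dots,n-1$, draw $e_{tj}$ uniformly from the $2D$ signed standard basis vectors. Then draw $y_{tj}\in\mathcal X$ so that $\mathbf E[\phi(y_{tj})\mid e_{tj}]=w_t+H_t^{-1/2}e_{tj}$.
3. Output $x_t=\frac1n\sum_{j=0}^{n-1}y_{tj}$ and $S_t=\operatorname{supp}(x_t)$.
4. Set $v_t=\frac1{n-1}\sum_{j=1}^{n-1}u_t(y_{tj})$ and $\hat\theta_t=D\,U(u_t(y_{t0}),v_t)\,H_t^{1/2}e_{t0}$.

---

Step 2 is possible because $w_t+H_t^{-1/2}e\in\mathcal P$ for every unit vector $e$ [15].

**Theorem 2.** *Let $(n,m)$ be valid and $K\ge nk$. For a suitable $\eta=\Theta(D^{-2})$, Algorithm 1 satisfies*

$$\mathbf E[R_T]=O(d^{3m}\log T).$$

*In particular, $2k$ assets suffice for regret $\mathrm{poly}(d)\log T$.*

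The proof, in Appendix B, applies unchanged to any family $\mathcal S$ of benchmark supports, provided the learner may hold unions of $n$ members. One takes for $\phi$ the monomials whose variables lie in a single member. The resulting bound does not depend on $|\mathcal S|$, whereas the bound of [13] grows as $\sqrt{|\mathcal S|}$.

The exponent of $d$ can be reduced by choosing the observed assets more carefully. The next two strategies are obtained from the minimax theorem and are not given in closed form. See Appendix C for their proofs.

**Theorem 3.** *Let $(n,m)$ be valid and $K\ge nk$. Then $R_T^*=O(kd^m\log^2(dT))$.*

### 3.3 Budgets below $2k$

If $K=2k-s$, two portfolios can still be combined when they share $s$ assets. We divide the portfolios into $\binom ds$ groups with this property, and treat the choice of a group as a multi-armed bandit problem.

**Theorem 4.** *Let $(2,m)$ be valid and $K=2k-s$ with $1\le s\le k$. Then*

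$$R_T^*=O\Big(\sqrt{Tk\tbinom ds d^m}\,\log(dT)\Big).$$

## 4 Lower bounds

Throughout this section, $\sigma=\min\{-C_1,C_2,1/2\}$, and $\mathbf 1_c$ is the indicator vector of a set $c$.

### 4.1 Exponential lower bound below $2k$

The hard market rests on the following combinatorial fact, proved in Appendix D.

**Lemma 5.** *Let $1\le s\le k\le d$. There are a family $\mathcal C$ of $\Omega_k(d^{ks/(k+s-1)})$ subsets of $[d]$, each of size $k$, and a matrix $B$ with $d$ columns, such that:*

*(i) The entries of $B$ lie in $\{0,\pm1\}$, and each column has at most $k$ nonzero entries.*

*(ii) The vectors $x\ge0$ with $Bx=0$ and at most $2k-s$ nonzero entries are exactly the nonnegative multiples of the vectors $\mathbf 1_c$, $c\in\mathcal C$.*

Fix a hidden set $c\in\mathcal C$ and a small $\epsilon>0$. Rounds are independent, and each has the following law $P_c$.

- With probability $1-\epsilon$, set $r=\frac\sigma kB^\top z$, where $z$ is a vector of independent uniform signs.
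- With probability $\epsilon$, set $r=\sigma\xi$, where $\xi$ is uniform on $\{0,1\}^d$ conditioned on $\sum_{i\in c}\xi_i$ being odd.

Rounds of the first kind force the learner to stay near a member of $\mathcal C$. Rounds of the second kind make $c$ the best member, but they reveal nothing until all of $c$ is selected at once. Appendix E gives the analysis.

**Theorem 6.** *Let $K=2k-s$ with $1\le s\le k$, and let $d$ be sufficiently large in terms of $k,C_1,C_2$. Then*

$$R_T^*=\Omega_k\big(\min\{T,\ d^{ks/(k+s-1)}\}\big).$$

**Corollary 7.** *Let the budget be a function $K(k)\ge k$. The following are equivalent.*

*(i) There are a polynomial $p$ and $\delta>0$ such that $R_T^*\le p(d)\,T^{1-\delta}$ for all $k\le d$ and all $T$.*

*(ii) $2k-K(k)$ is bounded above.*

*Proof.* Theorems 2 and 4 show that (ii) implies (i). Conversely, fix $k$ with $s=2k-K(k)\ge1$, take $T=\lceil d^{s/2}\rceil$, and let $d\to\infty$. Theorem 6 and (i) give $p(d)=\Omega_k(T^\delta)$. Hence $s\le2\deg(p)/\delta$. □

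### 4.2 Lower bound for the dependence on $T$

Logarithmic regret needs the full budget of $2k$. A smaller set cannot cover two disjoint portfolios, so noise common to both can hide their difference. The proof is in Appendix F.

**Theorem 8.** *If $K<2k\le d$, then $R_T^*=\Omega(\sqrt T/k)$.*

### 4.3 Lower bounds for larger budgets

**Theorem 9.** *Fix $K\ge k\ge2$, and let $d$ be sufficiently large.*

*(a) For every price range, $R_T^*=\Omega_K(\min\{T,d^2\})$.*

*(b) If $C_2$ is sufficiently large in terms of $K$, then $R_T^*=\Omega_K(\min\{T,d^k\})$.*

Part (a) shows that the exponent of $d$ in Theorem 3 is optimal when $m=2$. Part (b) shows that, at $K=2k$, the degree of the polynomial must depend on the price range. Both parts are proved in Appendix E.

# Appendix

## A Proof of Lemma 1

For a polynomial $\pi$ with $\pi(t)\le t^{-2}$ on $[a,b]$, define

$$U(u,v)=\frac{u-v}{v}-\int_v^u(u-t)\pi(t)\,dt .$$

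This has degree $\deg\pi+2$ in $u$, and $|U(u,v)|\le M|u-v|$ for some $M$. Taylor's formula gives

$$\log v+U(u,v)-\log u=\int_v^u(u-t)\big(t^{-2}-\pi(t)\big)\,dt\ \ge0, \tag{3}$$

so (1) holds. It remains to choose $\pi$ so that (2) holds. Let $\mu$ and $V$ be the mean and variance of $u_0$.

(a) The rescaled Chebyshev polynomial $q$ of degree $j$ satisfies $q(0)=1$ and $|q|\le2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^j$ on $[a,b]$ [10]. Choose $j=O(\sqrt\kappa\log(2\kappa))$ so that $|q|\le1/(48\kappa^2)$ there, and define the polynomial

$$\pi(t)=\Big(\frac{1-q(t)}t\Big)^2-\frac1{16b^2}.$$

The first term is within $3|q(t)|/a^2\le1/(16b^2)$ of $t^{-2}$. Hence $0\le t^{-2}-\pi(t)\le1/(8b^2)$, and (3) is at most $(u-v)^2/(16b^2)$. The left side of (2) is therefore at most $\mathbf E[\log u_0]+V/(8b^2)$.

On the other hand, strong concavity gives $\log\frac{u+v}2\ge\frac{\log u+\log v}2+\frac{(u-v)^2}{8b^2}$. Hence $\mathbf E[\log\bar u_2]\ge\mathbf E[\log u_0]+V/(4b^2)$, which proves (2) with $c_0=1/(8b^2)$.

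(b) Take $\pi=1/b^2$, and write $v=\bar u_{n-1}$. We have $\log v+\frac{\mu-v}v\le\log\mu+\frac{(\mu-v)^2}{2a^2}$ and $\mathbf E[(u_0-v)^2]=\frac{nV}{n-1}$. Thus the left side of (2) is at most

$$\log\mu+\frac V{2(n-1)a^2}-\frac{nV}{2(n-1)b^2}.$$

Since $\mathbf E[\log\bar u_n]\ge\log\mu-V/(2na^2)$, inequality (2) holds with $c_0=\frac{n^2-(2n-1)\kappa^2}{2n(n-1)b^2}>0$. □

## B Proof of Theorem 2

We use two standard facts. First [1], if $\eta^2\hat\theta_t^\top H_t^{-1}\hat\theta_t\le1/16$ for all $t$, then every $w$ in the interior of $\mathcal P$ satisfies

$$\sum_t\hat\theta_t^\top(w-w_t)\le\frac{F(w)-F(w_1)}\eta+2\eta\sum_t\hat\theta_t^\top H_t^{-1}\hat\theta_t. \tag{4}$$

Second [15], if $w=(1-\frac1T)w'+\frac1Tw_1$ with $w'\in\mathcal P$, then $F(w)-F(w_1)\le\vartheta\log T$.

Let $x^*$ be the best portfolio in $\mathcal X$, and let $\mathbf E_t$ denote expectation given the past. Given the past, the $y_{tj}$ are i.i.d. Let $V_t$ be the conditional variance of $u_t(y_{t0})$, and put $g_t(x)=U(u_t(x),v_t)$. By (1) and (2),

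$$\log u_t(x^*)-\mathbf E_t[\log u_t(x_t)]\le\mathbf E_t[g_t(x^*)-g_t(y_{t0})]-c_0V_t. \tag{5}$$

On $\mathcal X$ we can write $g_t(x)=\theta_t^\top\phi(x)+\theta_{t0}$. The coefficients depend on $r_t$ and $v_t$, and are conditionally independent of $(e_{t0},y_{t0})$. Since $\mathbf E[e_{t0}]=0$ and $\mathbf E[e_{t0}e_{t0}^\top]=I/D$, we have $\mathbf E_t[\hat\theta_t\mid v_t]=\theta_t$. Consequently,

$$\mathbf E_t[g_t(x^*)-g_t(y_{t0})]=\mathbf E_t[\hat\theta_t^\top(\phi(x^*)-w_t)].$$

Replace $\phi(x^*)$ here by $w=(1-\frac1T)\phi(x^*)+\frac1Tw_1$. This changes the expectation by $O(1/T)$, because $|\theta_t^\top(w'-w'')|\le2M(b-a)$ for all $w',w''\in\mathcal P$.

Finally, $\hat\theta_t^\top H_t^{-1}\hat\theta_t=D^2g_t(y_{t0})^2$, and (1) gives $\mathbf E_t[g_t(y_{t0})^2]\le2M^2V_t$. Set

$$\eta=D^{-2}\min\Big\{\frac{c_0}{4M^2},\ \frac1{4M(b-a)}\Big\}.$$

Then (4) applies. Summing (5), we obtain

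$$\mathbf E[R_T]\le O(1)+\frac{\vartheta\log T}\eta+(4\eta D^2M^2-c_0)\sum_t\mathbf E[V_t]=O(D^3\log T).\qquad\square$$

## C Proofs of Theorems 3 and 4

### C.1 Reduction to a Bayesian problem

Let $\mathcal X_T$ consist of the portfolios in $\mathcal X$ whose weights are multiples of $1/(kT)$. Then $\log|\mathcal X_T|=O(k\log(dT))$. Restricting the benchmark to $\mathcal X_T$ changes the regret by $O(1)$. The same is true of rounding all price relatives to a grid of mesh $1/T$, which the learner can apply to its observations.

We also restrict the learner to averages of at most $n$ elements of $\mathcal X_T$. The game is now finite. By the minimax theorem, it suffices to bound the expected regret for every prior on $(r_1,\dots,r_T)$, using a learner that knows the prior.

Let $X$ be the best element of $\mathcal X_T$ in hindsight. Let $I_t$ be the mutual information, under the posterior at time $t$, between $X$ and the action and observation of round $t$. The chain rule gives

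$$\sum_t\mathbf E[I_t]\le\log|\mathcal X_T|. \tag{6}$$

### C.2 Analysis of one round

For $\omega>0$, put $\Psi_\omega(h)=h^2/(\omega+|h|)$. Considering whether $|h|\le\delta\omega$ shows that, for every $\delta>0$,

$$|h|\le\delta\omega+(1+1/\delta)\Psi_\omega(h). \tag{7}$$

Next, let $P,Q$ be distributions and let $|g|\le M'$ with $M'\ge1$. If $\omega\ge\mathbf E_Q[g^2]$ and $h=\mathbf E_P[g]-\mathbf E_Q[g]$, then

$$\Psi_\omega(h)\le4M'\,\mathrm{KL}(P\|Q). \tag{8}$$

Indeed, the Donsker–Varadhan formula and the inequality $e^t\le1+t+t^2$ for $t\le1$ give $\mathrm{KL}(P\|Q)\ge\lambda h-\lambda^2\omega$ whenever $|\lambda|\le1/(2M')$. Take $\lambda=h/(2\omega+2M'|h|)$.

**Lemma 10.** *Let $\mathcal Y\subseteq\mathcal X_T$ and $\omega:\mathcal Y\to[1/T,C]$. There is a distribution $\rho$ on $\mathcal Y$ such that, for every polynomial $h$ of degree at most $m$ and every $x\in\mathcal Y$,*

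$$\Psi_{\omega(x)}(h(x))\le O(D\log T)\cdot\mathbf E_{y\sim\rho}[\Psi_{\omega(y)}(h(y))].$$

*Proof.* Divide $\mathcal Y$ into $O(\log T)$ classes of the form $\{y:\omega_0\le\omega(y)<2\omega_0\}$. On a class, the polynomials form a space of dimension at most $D+1$. By the Kiefer–Wolfowitz theorem [14], the class has a distribution $\rho_0$ such that $\bar h^2\le(D+1)\mathbf E_{\rho_0}[h^2]$ for all $h$, where $\bar h$ is the maximum of $|h|$ on the class. For $x$ in the class,

$$\mathbf E_{\rho_0}[\Psi_{\omega(y)}(h(y))]\ge\frac{\bar h^2}{(D+1)(2\omega_0+\bar h)}\ge\frac{\Psi_{\omega(x)}(h(x))}{2(D+1)}.$$

Let $\rho$ be the uniform mixture of these distributions. □

Call $\mathcal Y\subseteq\mathcal X_T$ *compatible* if any $n$ of its elements together use at most $K$ assets. Write $u(x)=1+r^\top x$ and $f(x)=\log u(x)$.

**Lemma 11.** *Let $(X,r)$ have any joint law in which $X$ takes values in a compatible set $\mathcal Y$. There is a random action $A=(S,x')$, independent of $(X,r)$, such that*

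$$\mathbf E[f(X)-f(x')]\le\gamma\,I(X;r|_S\mid A)+O(1/T),\qquad\gamma=O(D\log T).$$

*Proof.* Let $X_0,\dots,X_n$ be i.i.d. copies of $X$, independent of $(X,r)$. Let $Z$ be the average of $X_1,\dots,X_{n-1}$, and let $Z^+$ be the average of $X_1,\dots,X_n$. Put $V=\mathbf E[\operatorname{Var}(u(X_0)\mid r)]$. For each value $z$ of $Z$ and each value $x$ of $X$, define

$$g_z(y)=U(u(y),u(z)),\qquad\omega_z(y)=\mathbf E[g_z(y)^2]+1/T,$$

$$h_{z,x}(y)=\mathbf E[g_z(y)\mid X=x]-\mathbf E[g_z(y)].$$

Each $h_{z,x}$ is a polynomial in $y$ of degree at most $m$. Apply (1), and then apply (2) conditionally on $r$:

$$\begin{aligned}\mathbf E[f(X)]&\le\mathbf E[f(Z)+g_Z(X)]\\&=\mathbf E[f(Z)+g_Z(X_0)]+\mathbf E[h_{Z,X}(X)]\\&\le\mathbf E[f(Z^+)]-c_0V+\mathbf E[h_{Z,X}(X)].\end{aligned} \tag{9}$$

Let $\rho_z$ be the distribution of Lemma 10 for $\omega_z$. It does not depend on $x$. The *exploring action* draws $Z$, then draws $Y\sim\rho_Z$. It selects $S=\operatorname{supp}(Z)\cup\operatorname{supp}(Y)$ and holds $Z$. Let $I'=I(X;r|_S\mid Z,Y)$.

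For fixed $z$ and $y$, the variable $g_z(y)$ is a bounded function of $r|_S$. Apply (7), Lemma 10 and (8) in turn, with $P$ the law of $r|_S$ given $X=x$ and $Q$ its unconditional law. Averaging over $x$ and $z$ gives

$$\mathbf E[h_{Z,X}(X)]\le\delta\,\mathbf E[\omega_Z(X)]+(1+1/\delta)\,O(D\log T)\,I'.$$

By (1), $\mathbf E[\omega_Z(X)]\le2M^2V+1/T$. With $\delta=c_0/(4M^2)$, inequality (9) becomes

$$\mathbf E[f(X)]\le\mathbf E[f(Z^+)]-\tfrac12c_0V+O(D\log T)\,I'+O(1/T).$$

Let $A$ be the exploring action with probability $\lambda=\min\{1,c_0a^2\}$, and let it hold $Z^+$ otherwise. Compatibility makes both choices feasible.

Given $r$, the variables $u(Z)$ and $u(Z^+)$ have the same mean. Jensen's inequality for $Z^+$ and Taylor's formula for $Z$ therefore give $\mathbf E[f(Z^+)-f(Z)]\le V/(2a^2)$. So exploration costs at most $c_0V/2$. Since $I(X;r|_S\mid A)\ge\lambda I'$, the lemma follows. □

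### C.3 Summing over rounds

*Proof of Theorem 3.* Since $K\ge nk$, the whole set $\mathcal X_T$ is compatible. In round $t$, apply Lemma 11 to the posterior law of $(X,r_t)$. By (6), the expected regret is at most $\gamma\log|\mathcal X_T|+O(1)$. □

*Proof of Theorem 4.* Extend the support of each $x\in\mathcal X_T$ to a set of size $k$. Group the portfolios by the $s$ smallest elements of this set. There are $G\le\binom ds$ groups, and each is compatible for $n=2$.

Fix a round and work under the posterior. Let $\Gamma$ be the group containing $X$, and let $p_g=\Pr[\Gamma=g]$. Let $A_g=(S_g,x_g)$ be the action of Lemma 11 for the law of $(X,r)$ given $\Gamma=g$. The learner plays $A_g$ with probability $p_g$.

Let $J_g=I(X;r|_{S_g}\mid A_g,\Gamma=g)$. Let $J'_g$ be the KL divergence of the law of $(A_g,r|_{S_g})$ given $\Gamma=g$ from its unconditional law. The chain rule gives $I(X;r|_{S_g}\mid A_g)\ge p_g(J_g+J'_g)$, and hence

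$$I_t\ge\sum_gp_g^2(J_g+J'_g).$$

The expected regret in this round is

$$\sum_gp_g\Big(\mathbf E[f(X)-f(x_g)\mid\Gamma=g]+\big(\mathbf E[f(x_g)\mid\Gamma=g]-\mathbf E[f(x_g)]\big)\Big).$$

The first term in each summand is at most $\min\{\log\kappa,\gamma J_g\}+O(1/T)\le C\sqrt{\gamma J_g}+O(1/T)$. The second is at most $C\sqrt{J'_g}$ by Pinsker's inequality. We may assume $\gamma\ge1$, so Cauchy–Schwarz bounds the sum by $C\sqrt{\gamma GI_t}+O(1/T)$. A second application of Cauchy–Schwarz, together with (6), bounds the total by $C\sqrt{T\gamma G\log|\mathcal X_T|}+O(1)$. □

## D Proof of Lemma 5

Put

$$\alpha=\lfloor\log_2(d/k)\rfloor,\qquad\beta=\Big\lceil\frac{2\alpha}{k+s-1}\Big\rceil+2k+4.$$

For each ordered pair $i\ne j$ in $[k]$, choose a linear map $A_{ij}:\mathbb F_2^\alpha\to\mathbb F_2^\beta$ uniformly and independently. We first show that the following holds with positive probability.

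> $(*)$ Let $L_1,\dots,L_k\subseteq\mathbb F_2^\alpha$ be subspaces of dimension at most $2k$, at least $s$ of which are zero. If $A_{ij}L_i=A_{ji}L_j$ for all $i\ne j$, then all of them are zero.

Fix subspaces with dimensions $\rho_i\le2k$, at least $s$ of them zero, and let $R=\sum_i\rho_i\ge1$. Consider a pair with $\rho_i\ge\rho_j$. Given $A_{ji}$, the images under $A_{ij}$ of a basis of $L_i$ are independent and uniform. Each lies in $A_{ji}L_j$ with probability at most $2^{2k-\beta}$. So the equation for this pair holds with probability at most $2^{-(\beta-2k)\max\{\rho_i,\rho_j\}}$, independently over unordered pairs.

For $l\ge1$, the set $\{i:\rho_i\ge l\}$ has some size $n_l\le k-s$. It meets $n_l(2k-n_l-1)/2\ge n_l(k+s-1)/2$ pairs. Summing over $l$ gives

$$\sum_{i<j}\max\{\rho_i,\rho_j\}\ge R(k+s-1)/2.$$

Thus all the equations hold with probability at most $2^{-(\alpha+2k)R}$. There are at most $k^R2^{\alpha R}$ tuples of subspaces of total dimension $R$. Hence $(*)$ fails with probability at most $\sum_{R\ge1}(k4^{-k})^R\le1/3$. Fix maps for which it holds.

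Label $k2^\alpha\le d$ of the assets by the pairs $(i,p)\in[k]\times\mathbb F_2^\alpha$. Let the rows of $B$ express the equations

$$\sum_{p:\,A_{ij}p=y}x_{i,p}=\sum_{p:\,A_{ji}p=y}x_{j,p}\qquad(i<j,\ y\in\mathbb F_2^\beta), \tag{10}$$

together with $x_l=0$ for each unlabelled asset $l$. This gives (i).

Let $\mathcal C$ consist of the sets $\{(i,p_i):i\in[k]\}$ with $A_{ij}p_i=A_{ji}p_j$ for all $i<j$. Each satisfies $B\mathbf 1_c=0$. Counting linear equations over $\mathbb F_2$ gives

$$\log_2|\mathcal C|\ge k\alpha-\binom k2\beta\ge\frac{ks}{k+s-1}\,\alpha-(2k+5)\binom k2,$$

which is the required size.

Finally, let $x\ge0$ be a nonzero solution of $Bx=0$ with at most $2k-s$ nonzero entries. Put $Q_i=\{p:x_{i,p}>0\}$. Because $x\ge0$, equation (10) implies $A_{ij}Q_i=A_{ji}Q_j$. So every $Q_i$ is nonempty, and since $\sum_i|Q_i|\le2k-s$, at least $s$ of them are singletons.

Apply $(*)$ to $L_i=\operatorname{span}\{p-p':p,p'\in Q_i\}$. It follows that every $Q_i$ is a singleton. By (10), the support of $x$ belongs to $\mathcal C$ and its nonzero entries are equal. This proves (ii). □

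## E Proofs of Theorems 6 and 9

**Lemma 12.** *Let $\mathcal C$ be a family of sets of size at most $k$, such that any $K$ assets contain at most a fraction $1/N$ of its members. Let $P_0$ and $P_c$, $c\in\mathcal C$, be laws on $[C_1,C_2]^d$. Let $V_0$ be the largest expected value of $\log(1+r^\top x)$ under $P_0$, over portfolios with at most $K$ assets. Suppose that, for every $c\in\mathcal C$:*

- *$r|_S$ has the same law under $P_c$ and $P_0$ whenever $c\not\subseteq S$;*
- *some portfolio supported in $c$ has expected reward at least $V_0+\Delta$ under $P_c$, where $\Delta>0$.*

*Then $R_T^*\ge\frac\Delta2\min\{T,\lfloor\Delta N/(2\log\kappa)\rfloor\}$.*

*Proof.* Let $T'$ be the minimum in the statement. Draw $c$ uniformly, use $P_c$ for $T'$ rounds, and set $r_t=0$ afterwards.

Until the learner first selects a set containing $c$, its observations have the same law as under $P_0$. It therefore selects such a set within $T'$ rounds with probability at most $T'/N$. Its conditional expected reward is at most $V_0$ when $c\not\subseteq S_t$, and at most $V_0+\log\kappa$ otherwise. The expected regret is thus at least $T'(\Delta-T'\log\kappa/N)\ge T'\Delta/2$. □

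*Proof of Theorem 6.* Use the laws $P_c$ of Section 4.1 with $\epsilon\le1/2$. Let $P_0$ be the same law without the parity condition. All returns lie in $[-\sigma,\sigma]$, and the first hypothesis of Lemma 12 holds. No $K$ assets contain two members $c\ne c'$ of $\mathcal C$, since $\mathbf 1_c+\mathbf 1_{c'}$ would contradict Lemma 5. So we may take $N=|\mathcal C|$, and it remains to find $\Delta>0$ independent of $d$.

We first bound $V_0$. Hoffman's theorem [12] states that, for each matrix $B'$, there is a constant $H$ such that every $x\ge0$ is within $\ell_1$-distance $H\|B'x\|_2$ of $\{y\ge0:B'y=0\}$. Apply it to any set of at most $K$ columns of $B$, with the zero rows deleted. By Lemma 5(i), only finitely many matrices arise for a given $k$. Hence one constant $H=H(k)\ge1$ serves for all of them.

By Lemma 5(ii), a portfolio $x$ with at most $K$ assets is therefore within $H\|Bx\|_2$ of a nonnegative multiple of some $\mathbf 1_c$. If that multiple has total weight above one, scale it down to weight one. This at most doubles the distance.

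Let $\Phi(x)=\mathbf E[\log(1+\sigma\xi^\top x)]$ for uniform $\xi$. This function is nondecreasing and $1$-Lipschitz in $\ell_1$, and $\Phi^*=\Phi(\mathbf 1_c/k)$ does not depend on $c$. It follows that

$$\Phi(x)\le\Phi^*+2H\|Bx\|_2.$$

In a round of the first kind, symmetry gives

$$\mathbf E[\log(1+r^\top x)]=\tfrac12\mathbf E[\log(1-(r^\top x)^2)]\le-\frac{\sigma^2}{2k^2}\|Bx\|_2^2.$$

Combining these bounds,

$$V_0\le\epsilon\Phi^*+\max_{t\ge0}\Big\{2\epsilon Ht-\frac{\sigma^2t^2}{4k^2}\Big\}=\epsilon\Phi^*+\frac{4H^2k^2}{\sigma^2}\,\epsilon^2. \tag{11}$$

Now consider the portfolio $\mathbf 1_c/k$ under $P_c$. It earns zero in rounds of the first kind. In the other rounds, $\xi$ has density $1-(-1)^W$ relative to the uniform law, where $W=\sum_{i\in c}\xi_i$. The expected reward is thus $\epsilon(\Phi^*+\Delta_k)$, where, with $\xi$ uniform,

$$\Delta_k=-\mathbf E\big[(-1)^W\log(1+\sigma W/k)\big]=\int_0^\infty\frac{e^{-t}}t\Big(\frac{1-e^{-\sigma t/k}}2\Big)^kdt>0.$$

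Here we used $\log(1+y)=\int_0^\infty e^{-t}(1-e^{-ty})\,dt/t$.

Take $\epsilon=\min\{1/2,\sigma^2\Delta_k/(8H^2k^2)\}$. By (11), Lemma 12 applies with $\Delta=\epsilon\Delta_k/2$. □

*Proof of Theorem 9.* Let $\mathcal C$ contain all sets of size $j$, so that we may take $N=\binom dj/\binom Kj$. Put $r=C_2\xi$. Under $P_0$, the vector $\xi$ is uniform on $\{0,1\}^d$. Under $P_c$, it is conditioned on having an odd sum on $c$. By monotonicity, symmetry and concavity, $V_0=\mathbf E[\log(1+C_2\bar\xi)]$, where $\bar\xi$ is the average of $K$ fair bits.

(a) Take $j=2$. Under $P_c$, the portfolio $\mathbf 1_c/2$ earns exactly $\log(1+C_2/2)$. This exceeds $V_0$ by strict concavity.

(b) Take $j=k$. Under $P_c$, the portfolio $\mathbf 1_c/k$ earns at least $\log(1+C_2/k)$. For large $C_2$, this exceeds $(1-2^{-K})\log(1+C_2)\ge V_0$.

In both cases the gap is independent of $d$, and Lemma 12 gives the claim. □

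## F Proof of Theorem 8

Take disjoint sets $A,A'$ of size $k$, and give all other assets return zero. Let $\Pi$ be the orthogonal projection of $\mathbb R^{A\cup A'}$ onto $\{w:\sum_{i\in A}w_i=\sum_{i\in A'}w_i\}$. Let $\zeta$ have independent coordinates with density $\psi^2$, where $\psi(t)=\cos(\pi t/2)$ on $[-1,1]$ and $\psi=0$ elsewhere. Consider the two i.i.d. markets

$$r^\pm=\frac\sigma2\mathbf 1+\frac\sigma8(\Pi\zeta\pm\delta\mathbf 1_A),\qquad\delta=\frac1{10k\sqrt T}.$$

Their entries lie in $[0,\sigma]$, because $\|\Pi\zeta\|_\infty\le2$. The equal-weight portfolios on $A'$ and $A$ have returns $Y$ and $Y\pm\sigma\delta/8$, where $Y>0$ is a common random variable.

Let $\theta_t$ be the learner's total weight on $A$. By symmetry and concavity, equalizing the weights within $A$ and within $A'$ cannot decrease its expected reward. After this change, its return is at most $Y\pm\theta_t\sigma\delta/8$. Compare it with $\mathbf 1_A/k$ in the $+$ market and with $\mathbf 1_{A'}/k$ in the $-$ market. The two expected regrets then sum to at least

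$$\frac{\sigma\delta}{8b}\sum_t\big(\mathbf E_+[1-\theta_t]+\mathbf E_-[\theta_t]\big). \tag{12}$$

Any selected set misses some $i\in A\cup A'$. There is a vector $w$ with $\Pi w=w$ that agrees with $\mathbf 1_A$ outside $i$ and has $\|w\|_2^2\le2k^2$. The observations in the two markets are therefore the same function of $\zeta+\delta w$ and $\zeta-\delta w$, respectively.

For a shift by $h$ in one coordinate,

$$1-\int\psi(t)\psi(t-h)\,dt\le\frac{h^2}2\|\psi'\|_2^2=\frac{\pi^2h^2}8.$$

So the laws of the two observations have Hellinger affinity at least $1-\pi^2\delta^2k^2\ge1-\frac1{10T}$, whichever set is selected. By induction on $t$, the laws of the histories have affinity at least $0.9$. Their total variation distance is thus at most $\sqrt{1-0.81}<1/2$.

Each summand in (12) is then at least $1/2$, which gives $R_T^*=\Omega(\delta T)=\Omega(\sqrt T/k)$. □
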